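\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\renewcommand{\phi}{\varphi}
\newcommand{\ra}{\rightarrow}
\newcommand{\ab}[1]{\langle#1\rangle}
\newcommand{\types}{\mathcal{I}}
\newcommand{\langd}{\ensuremath{\mathcal{L}^{\cap}}}
\newcommand{\langcd}{\ensuremath{\mathcal{L}^{\cap\uplus}}}
\newcommand{\Int}[1]{{\cap_{#1}}}
\newcommand{\Uni}[1]{{\uplus_{#1}}}
\newcommand{\Lg}{\mathrm{L}}
\newcommand{\Ser}{\mathit{Ser}}
\newcommand{\Kd}{\mathbf{K}^{\cap}}
\newcommand{\Un}{\mathbf{Un}}
\newcommand{\Pat}{\mathbf{Pat}}
\newcommand{\Fin}{\mathbf{Fin}}
\newcommand{\tail}{\mathsf{tail}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\bh}{[\mathsf{h}]}
\newcommand{\bv}{[\mathsf{v}]}

\begin{document}
\title{A completeness dichotomy for Horn modal logics with intersection
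and transitive closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A completeness dichotomy for modal logics with intersection}
\institute{}
\maketitle

\begin{abstract}
Modal logics with intersection and the transitive closure of union, best
known as logics of distributed and common knowledge, have been axiomatized
one frame class at a time. W\'ang and {\AA}gotnes did this for K, D, T, B,
S4 and S5. We consider all classes in which each relation is constrained
separately by a theory of connected, equality-free, definite Horn clauses,
and possibly by seriality. Call a theory \emph{layered} if it holds of the
successor relation on the integers but fails in some finite tree. If no
relation has a layered theory, we prove that the usual axioms become
complete after adding one scheme for each finite set of relations. With
finitely many relations the logic is then finitely axiomatizable and
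decidable in exponential time. If two relations have layered theories, the
logic is $\Pi^1_1$-hard and has no recursive axiomatization. This gives a
dichotomy when finitely many relations, at least two, share a theory. For
the frames of $\Diamond^k\Box p\ra\Box^m p$, the hard case occurs exactly
when $m=k+1\geq2$. Without transitive closure, every class considered has
an explicit, possibly infinite, strongly complete axiomatization.
\end{abstract}

\section{Introduction}

Intersection and the transitive closure of union are the operations on
accessibility relations behind distributed and common knowledge
\cite{FHMV}, and both occur in dynamic logic \cite{HKT}. Each obstructs the
canonical model method, the first because it is not modally definable and
the second because it destroys compactness.

The usual treatment of intersection goes through treelike models
\cite{FHV,HoekMeyer}. W\'ang and {\AA}gotnes \cite{WA} build such a model
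directly, with canonical paths as its states. They obtain strong
completeness for K, D, T, B, S4 and S5 with intersection, and weak
completeness when the transitive closure of union is added. Other
individual cases include KD45 \cite{AW}, symmetric frames \cite{LW}, and,
for intersection alone, KB4 \cite{GKLR}. Richer combinations of the two
operations have been axiomatized over S5 \cite{BS} and over S4 and S5
\cite{Shi}. For transitive closure without intersection there is a general
theorem of Kikot, Shapirovsky and Zolin \cite{KSZ}: the standard axioms are
complete over every logic whose models admit definable filtration.

Consider what a general theorem for both operations has to overcome. In
\cite{WA}, the reflexivity, symmetry, transitivity and Euclidean axioms are
copied from the boxes to the intersection modalities. But intersections can
have other properties. If $R_1$ is transitive and $R_2$ is Euclidean, then
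$R_1\cap R_2$ need be neither, and yet
\[
  \Box_2(\Int{\{1,2\}}p\ra\Int{\{1,2\}}\Int{\{1,2\}}p)
\]
is valid. Nor can one rely on filtration. If $R_1$ is transitive and $R_2$
is reflexive, the formula
$\Diamond_1\top\wedge\Box_1(\Diamond_1\top\wedge\Int{\{1,2\}}\bot)$ is
satisfied in $(\mathbb N,<,=)$ but in no finite model.

In this paper we allow each relation its own Horn theory, that is, any set
of connected, equality-free, definite Horn clauses about that relation,
with or without seriality. The six logics of \cite{WA} are of this form, as
are all fifteen logics of the modal cube. The decisive property is whether
a theory is \emph{layered}, meaning that it holds of the successor relation
on the integers and fails in some finite tree. When no theory is layered,
one further scheme for each finite set of relations gives completeness
(Theorem~\ref{thm:weak}). When two theories are layered, no recursive
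axiomatization exists (Theorem~\ref{thm:hard}). If there are finitely many
relations, at least two, and all have the same theory, as in the setting of
\cite{WA}, this determines exactly when an axiomatization exists
(Theorem~\ref{thm:dich}). The mixed case with exactly one layered theory is
left open.

Several ingredients come from earlier work. Our models are the path models
of \cite{WA}, with the relations defined by Horn closure, a device used on
unraveled frames by Gabbay and Shehtman \cite{GS}. Classifying Horn
theories by their effect on trees goes back to Hemaspaandra and Schnoor
\cite{HS} and to Michaliszyn, Otop and Kiero\'nski \cite{MOK}, and
Lemma~\ref{lem:tri} is a coarse classification of this kind. It is shown in
\cite{MOK} that the basic unimodal language is decidable over Horn classes,
whereas clauses mixing two relations can lead to undecidability. Our
clauses never mix relations. The new steps are a finite basis lemma for
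intersections, based on Kruskal's theorem, and a construction of grids from
the intersection of two layered relations.

Section~\ref{sec:pre} fixes terminology and sorts Horn theories into three
kinds. Section~\ref{sec:int} axiomatizes intersection over all of them, and
Section~\ref{sec:fin} reduces the number of axioms in the non-layered case.
Section~\ref{sec:uni} adds transitive closure and proves the dichotomy.
Section~\ref{sec:dis} discusses what remains open.

\section{Preliminaries}
\label{sec:pre}

Fix a countably infinite set of propositional variables and a nonempty, at
most countable set $\types$ of \emph{types}. An \emph{index} is a finite
nonempty set of types.

\begin{definition}[languages]
With $p$ a variable and $I$ an index, the two languages are
\[
\begin{array}{l@{\quad}l}
(\langd)&\phi::=p\mid\neg\phi\mid(\phi\ra\phi)\mid\Int{I}\phi\\
(\langcd)&\phi::=p\mid\neg\phi\mid(\phi\ra\phi)\mid\Int{I}\phi\mid\Uni{I}\phi.
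\end{array}
\]
We write $\Diamond_I$ for $\neg\Int{I}\neg$, and $\Box_i,\Diamond_i$ for
$\Int{\{i\}},\Diamond_{\{i\}}$.
\end{definition}

\begin{definition}[models and satisfaction]
A \emph{pseudo model} $M=(S,R,V)$ has a nonempty set $S$ of states, a
valuation $V$, and a relation $R_I$ on $S$ for each index $I$, such that
$R_J\subseteq R_I$ whenever $I\subseteq J$. We write $R_i$ for $R_{\{i\}}$.
The operator $\Int{I}$ is the box of $R_I$, and $\Uni{I}$ is the box of the
transitive closure of $\bigcup_{i\in I}R_i$. A \emph{Kripke model} is a
pseudo model in which $R_I=\bigcap_{i\in I}R_i$ for all $I$.
\end{definition}

We write $M\models\phi$ if $\phi$ is true at every state of $M$. The system
$\Kd$ consists of the propositional tautologies, modus ponens, and the
following:
\begin{itemize}
\item (K$\cap$) $\Int{I}(\phi\ra\psi)\ra(\Int{I}\phi\ra\Int{I}\psi)$;
\item (N$\cap$) from $\phi$ infer $\Int{I}\phi$;
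\item ($\cap$2) $\Int{I}\phi\ra\Int{J}\phi$, for $I\subseteq J$.
\end{itemize}
The characterization $\Un$ of the transitive closure of union is the one
used in \cite{WA}:
\begin{itemize}
\item (K$\uplus$) $\Uni{I}(\phi\ra\psi)\ra(\Uni{I}\phi\ra\Uni{I}\psi)$;
\item ($\uplus$1) $\Uni{I}\phi\ra\Box_i(\phi\wedge\Uni{I}\phi)$, for $i\in I$;
\item ($\uplus$2) from $\phi\ra\bigwedge_{i\in I}\Box_i(\phi\wedge\psi)$
infer $\phi\ra\Uni{I}\psi$.
\end{itemize}
All of these are sound for pseudo models. Systems are combined with
$\oplus$. Schemes range over $\langcd$ in systems containing $\Un$, and
over $\langd$ otherwise.

Graphs are directed and may have loops, and $(u,v)\in F$ means that $(u,v)$
is an edge of $F$. Connectedness ignores the direction of edges, while
walks follow it. A \emph{tree} is a finite rooted tree with edges directed
away from the root. A \emph{subtree} is a nonempty connected subgraph. In a
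tree, $\dist(u,v)$ is the length of the walk from $u$ to $v$, or $\infty$
if there is none. If it is finite, $v$ is a \emph{descendant} of $u$ and
$u$ an \emph{ancestor} of $v$. The \emph{depth} of a node is its distance
from the root, its \emph{height} is the length of a longest walk starting
at it, and the \emph{meet} of two nodes is their deepest common ancestor.
By $Z$ we denote the graph on the integers with edges $(n,n+1)$.

\begin{definition}[theories and logics]
A \emph{clause} is a triple $(G,y,z)$, where $G$ is a finite connected
graph with nodes $y,z$. A graph $F$ \emph{satisfies} it if
$(f(y),f(z))\in F$ for every homomorphism $f:G\to F$. A \emph{theory} is
any set of clauses.

A \emph{Horn logic} $\Lg$ is given by a theory $H_i$ for each type $i$ and
a set $\Ser\subseteq\types$. An \emph{$\Lg$-model} is a Kripke model in
which each $(S,R_i)$ satisfies $H_i$, and $R_i$ is serial for $i\in\Ser$.
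The sets of formulas of $\langd$ and $\langcd$ valid in all $\Lg$-models
are $\Lg^{\cap}$ and $\Lg^{\cap\uplus}$.
\end{definition}

For example, let $C_{k,m}$ be the clause saying that $xR^ky$ and $xR^mz$
imply $yRz$. It corresponds to $\Diamond^k\Box p\ra\Box^mp$. Reflexivity,
symmetry, transitivity and Euclideanness are $C_{0,0}$, $C_{1,0}$,
$C_{0,2}$ and $C_{1,1}$. In general the graph of a clause need not be a
tree. Note that a total relation is serial and satisfies every theory.

The \emph{closure} $H(F)$ is the least graph on the nodes of $F$ that
contains $F$ and satisfies $H$.

\begin{lemma}[closure]\label{lem:cl}
\begin{enumerate}
\item If $F'$ satisfies $H$, every homomorphism $F\to F'$ is also a
homomorphism $H(F)\to F'$.
\item Every edge of $H(F)$ is an edge of $H(F_0)$ for some finite connected
subgraph $F_0$ of $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The pairs that are mapped to edges of $F'$ form a graph which contains
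$F$ and satisfies $H$. In particular, closure is monotone.

(2) Let $F^*$ be the union of all these $H(F_0)$. It contains $F$, so it
suffices to show that it satisfies each clause $(G,y,z)$ of $H$. Given a
homomorphism $f:G\to F^*$, choose for each edge of $G$ a finite connected
subgraph whose closure contains the image of that edge. As $G$ is
connected, these subgraphs and the node $f(y)$ together form a finite
connected subgraph $F_0$. Then $f$ maps $G$ into $H(F_0)$, and so
$(f(y),f(z))\in H(F_0)$.\qed
\end{proof}

\begin{definition}[three kinds of theories]
A theory $H$ is
\begin{itemize}
\item \emph{local} if, for each tree $T$, every edge of $H(T)$ joins nodes
that are equal or adjacent in $T$;
\item \emph{periodic} if $(0,n)\in H(Z)$ for some $n$ with $|n|\geq2$;
\item \emph{layered} if $Z$ satisfies $H$ but some tree does not.
\end{itemize}
We say that $H$ has \emph{period} $(d,g)$, where $d,g\geq1$, if
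$(u_d,u_{d+1+kg})$ is an edge whenever $k\geq0$ and
$u_0,\ldots,u_{2d+1+kg}$ is a walk in a graph satisfying $H$.
\end{definition}

Reflexivity and symmetry are local, and transitivity and Euclideanness are
periodic. The graph $Z$ satisfies $C_{k,m}$ iff $m=k+1$, and all trees
satisfy it iff $(k,m)=(0,1)$. So a set of clauses $C_{k,m}$ is layered iff
all of them have $m=k+1$ and at least one has $k\geq1$.

\begin{lemma}[trichotomy]\label{lem:tri}
Every theory is local, periodic or layered. Any finitely many periodic
theories have a common period.
\end{lemma}
\begin{proof}
Let $\Delta=\{n\mid(0,n)\in H(Z)\}$. By Lemma~\ref{lem:cl}.1, $H(Z)$ is
invariant under translations, so $(a,b)\in H(Z)$ iff $b-a\in\Delta$.

Suppose $H$ is neither local nor periodic. Then
$1\in\Delta\subseteq\{-1,0,1\}$. There is also a tree $T$ with an edge
$(y,z)\in H(T)$ such that the meet $w$ of $y,z$ has $\dist(w,y)=k$,
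$\dist(w,z)=m$ and $k+m\geq2$. In particular $T$ does not satisfy $H$.
Given $a,b\in\Delta$, map $T$ to the integers so that the value increases
by $a$ along each edge between $w$ and $y$, and by $b$ along every other
edge. This is a homomorphism to $H(Z)$, so $bm-ak\in\Delta$. If
$-1\in\Delta$ we get $k+m\in\Delta$, which is impossible. Hence
$\Delta\subseteq\{0,1\}$. If $0\in\Delta$ we get $m,-k\in\Delta$, so
$k+m\leq1$, again impossible. Thus $\Delta=\{1\}$ and $H$ is layered.

Now let $n\in\Delta$ with $|n|\geq2$. Multiplication by $n$ is a
homomorphism $Z\to H(Z)$, so $n^2\in\Delta$. Put $g=n^2-1$. By
Lemma~\ref{lem:cl}.2 there is $d\geq1$ such that $(0,1+g)$ is in the
closure of the interval $[-d,1+g+d]$ of $Z$. By Lemma~\ref{lem:cl}.1 this
gives the case $k=1$ of the period condition. The case $k+1$ follows from
the case $k$ by applying the case $1$ to the walk
$u_0,\ldots,u_d,u_{d+1+kg},\ldots,u_{2d+1+(k+1)g}$. Finally, a period
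remains a period when $d$ is increased and $g$ is replaced by a
multiple.\qed
\end{proof}

\section{Logics over \langd}
\label{sec:int}

Fix a Horn logic $\Lg$. Its axioms will describe the finite trees that
force a pair of states into an intersection.

A \emph{labelled tree} $T$ has an index on each edge. We write $T_I$ for
the graph on all its nodes that keeps the edges whose label includes $I$,
and $T_i$ for $T_{\{i\}}$. A homomorphism from $T$ to a pseudo model must
send each edge labelled $J$ to a pair in $R_J$.

\begin{definition}[patterns]
A \emph{pattern} with index $I$ is a tuple $\rho=(T,y,z,I)$, where $y,z$
are nodes of a labelled tree $T$. It is \emph{correct} if
$(y,z)\in H_i(T_i)$ for all $i\in I$. For a formula $\phi$ and a node $u$,
define $\delta^\rho_u(\phi)$ recursively as the conjunction of
\begin{itemize}
\item $\Diamond_J\delta^\rho_v(\phi)$, for each edge $(u,v)$, with $J$ its label;
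\item $\Int{I}\phi$, if $u=y$;
\item $\neg\phi$, if $u=z$.
\end{itemize}
The axiom $A_\rho(\phi)$ is $\neg\delta^\rho_r(\phi)$, where $r$ is the root.
\end{definition}

It is immediate from the definition that, for a pseudo model $M$,
\begin{equation}\label{eq:pat}
\begin{array}{l}
M\models A_\rho(\phi)\text{ iff, for every homomorphism }h:T\to M,\\
M,h(y)\models\Int{I}\phi\text{ implies }M,h(z)\models\phi.
\end{array}
\end{equation}
Let $\Pat(\Lg)$ be $\Kd$ together with the schemes $A_\rho(\phi)$ for all
correct $\rho$ and the axioms $\Diamond_i\top$ for $i\in\Ser$. This system
is sound. Indeed, if $\rho$ is correct and $h$ is a homomorphism into an
$\Lg$-model, Lemma~\ref{lem:cl}.1 gives $(h(y),h(z))\in R_i$ for every
$i\in I$.

\begin{definition}[standard models]
A \emph{path} of a pseudo model $M=(S,R,V)$ is a sequence
$s=\ab{s_0,I_0,\ldots,I_{n-1},s_n}$ with $(s_x,s_{x+1})\in R_{I_x}$ for all
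$x<n$. Put $\tail(s)=s_n$. The paths form a labelled forest $F$, with an
edge labelled $I$ from each path to each of its extensions by a pair
$\ab{I,s'}$. The \emph{standard model} $\sM$ over $M$ is the Kripke model
whose states are the paths, whose relation $\sR_i$ is the edge relation of
$H_i(F_i)$, and in which $p$ is true at $s$ iff $\tail(s)\in V(p)$.
\end{definition}

\begin{lemma}[standardness]\label{lem:st}
Each $\sR_i$ satisfies $H_i$. If $M\models\Diamond_i\top$, then $\sR_i$ is
serial.
\end{lemma}
\begin{proof}
The first claim holds by definition. For the second, $F_i$ is already
serial.\qed
\end{proof}

Call $M$ \emph{safe for $(I,\phi)$} if $M\models A_\rho(\phi)$ for every
correct pattern $\rho$ with index $I$. The \emph{demands} of a formula
$\alpha$ are the pairs $(I,\phi)$ such that $\Int{I}\phi$ is a subformula
of $\alpha$, and the pairs $(\{i\},\phi\wedge\Uni{I}\phi)$ such that
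$\Uni{I}\phi$ is a subformula of $\alpha$ and $i\in I$. We prove the truth
lemma for the larger language, for use in Section~\ref{sec:uni}.

\begin{lemma}[truth]\label{lem:truth}
Let $\alpha\in\langcd$, and let $M$ be safe for all demands of $\alpha$.
For every path $s$, we have $\sM,s\models\alpha$ iff
$M,\tail(s)\models\alpha$.
\end{lemma}
\begin{proof}
We first show that, for each demand $(I,\phi)$,
\begin{equation}\label{eq:pass}
(s,t)\in\sR_I\text{ and }M,\tail(s)\models\Int{I}\phi
\quad\text{imply}\quad M,\tail(t)\models\phi.
\end{equation}
For each $i\in I$, Lemma~\ref{lem:cl}.2 gives a finite connected subgraph
of $F_i$ whose $H_i$-closure contains $(s,t)$. The union of these subgraphs
is a labelled subtree $T$ of $F$, and $(T,s,t,I)$ is a correct pattern.
Since $\tail$ is a homomorphism $T\to M$, safety and \eqref{eq:pat} give
\eqref{eq:pass}.

Now use induction on the subformulas of $\alpha$. Variables and Boolean
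connectives are immediate. If $\Int{I}\phi$ is true at $\tail(s)$, it is
true at $s$ by \eqref{eq:pass} and the induction hypothesis. If it is
false at $\tail(s)$, choose an $R_I$-successor $s'$ refuting $\phi$. The
extension of $s$ by $\ab{I,s'}$ is an $\sR_I$-successor of $s$ refuting
$\phi$.

If $\Uni{I}\phi$ is true at $\tail(s)$, then so is
$\Box_i(\phi\wedge\Uni{I}\phi)$ for each $i\in I$. By \eqref{eq:pass}, both
$\phi$ and $\Uni{I}\phi$ are true at the tail of each $\sR_i$-successor of
$s$. Repeating this and using the induction hypothesis gives
$\sM,s\models\Uni{I}\phi$. If $\Uni{I}\phi$ is false at $\tail(s)$, a walk
in $M$ witnessing this lifts to a walk in $\sM$, by extending $s$ one step
at a time.\qed
\end{proof}

Every consistent extension of $\Kd$ by schemes has the usual canonical
model, with the maximal consistent sets as states and
$(\Phi,\Psi)\in R_I$ iff $\{\phi\mid\Int{I}\phi\in\Phi\}\subseteq\Psi$. In
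it a formula is true at exactly the states that contain it
\cite[Sect.~4.2]{BdRV}. By ($\cap$2) it is a pseudo model.

\begin{theorem}[strong completeness]\label{thm:strong}
For every Horn logic $\Lg$, the system $\Pat(\Lg)$ is sound and strongly
complete for $\Lg$-models in the language $\langd$.
\end{theorem}
\begin{proof}
Extend a given consistent set to a maximal one $\Phi$. The canonical pseudo
model is safe for all pairs and satisfies the seriality axioms. By
Lemmas~\ref{lem:st} and~\ref{lem:truth}, the standard model over it is an
$\Lg$-model in which $\Phi$ is true at $\ab{\Phi}$.\qed
\end{proof}

In familiar cases the patterns follow from a few short axioms. The
\emph{copies} of $C_{k,m}$ are the schemes
$\Diamond_I^k\Int{I}\phi\ra(\Int{I})^m\phi$, for all indices $I$.

\begin{corollary}[explicit axioms]\label{cor:explicit}
Suppose all types have the same theory $H$, taken from the table below.
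Then $\Kd$ with the copies of the clauses of $H$ and the axioms
$\Diamond_i\top$ for $i\in\Ser$ is sound and strongly complete in $\langd$,
provided that for KB4 we also add
$\bigwedge_{i\in I}\Diamond_i\top\ra(\Int{I}\phi\ra\phi)$.
\end{corollary}
\begin{proof}
The closures of a tree $T$ are as follows. In each row the stated relation
satisfies $H$, and its pairs are obtained from the edges of $T$ by
induction on depth or distance.
\begin{center}
\begin{tabular}{l@{\qquad}l}
$H$ & $(y,z)\in H(T)$ iff\\ \hline
K & $(y,z)\in T$\\
T & $(y,z)\in T$ or $y=z$\\
KB & $y,z$ are adjacent\\
B & $y,z$ are adjacent or equal\\
$\{C_{0,m}\}$, $m\geq2$ (K4 if $m=2$) & $\dist(y,z)=1+k(m-1)$ for some $k\geq0$\\
S4 & $\dist(y,z)<\infty$\\
K5 & $(y,z)\in T$, or neither $y$ nor $z$ is the root\\
K45 & $z$ is not the root\\
KB4 & $T$ has an edge\\
S5 & always\\
$\{C_{1,2}\}$ & $\dep(z)=\dep(y)+1$
\end{tabular}
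\end{center}
The copies are sound because Horn conditions are preserved by intersection.
The extra scheme is sound because a symmetric transitive relation is
reflexive at every state with a successor.

In the canonical pseudo model $M$ of the system, each $R_I$ satisfies $H$,
by \eqref{eq:pat} applied to the copies. Let $(T,y,z,I)$ be correct and let
$h:T\to M$ be a homomorphism. The nodes $y,z$ share a component of each
$T_i$ with $i\in I$, so they share a component of $T_I$. Likewise, a node
with an incoming edge in each $T_i$ has one in $T_I$. The table therefore
gives $(y,z)\in H(T_I)$, and so $(h(y),h(z))\in R_I$, except possibly for
KB4 with $y=z$. In that case $y$ lies on an edge of each $T_i$. By symmetry
each $\Diamond_i\top$ is true at $h(y)$, and the extra scheme gives
$(h(y),h(y))\in R_I$. Thus all pattern axioms hold throughout $M$ and are
theorems. Apply Theorem~\ref{thm:strong}.\qed
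\end{proof}

With or without seriality, the table includes the whole modal cube. The
extra scheme for KB4 is a form of the Union axiom of \cite{GKLR}.

\section{Finite axiomatizations over \langd}
\label{sec:fin}

In this section we show that, in the absence of layered theories, a single
formula can replace all patterns with a given index. We need a strong form
of this statement: the instance of that formula for $\phi$ must by itself
make a pseudo model safe for $(I,\phi)$, with no other substitution
instances assumed.

We use Kruskal's theorem \cite{Kruskal} in the following form. Every class
of trees whose nodes are coloured from a fixed finite set has a finite
subclass such that each tree of the class receives an embedding from a tree
of the subclass. Here an embedding is an injective map preserving colours
and meets. It therefore sends proper descendants to proper descendants.

For $d,g\geq1$, let $T^{d,g}$ be the tree $T$ together with all
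\emph{shortcuts}. These are the pairs $(u,v)$ such that $\dist(u,v)=1+kg$
for some $k\geq1$, the depth of $u$ is at least $d$, and the height of $v$
is at least $d$.

\begin{lemma}[embedding]\label{lem:emb}
Let $d,g\geq1$, and let $\mathcal P$ be a class of triples $(T,y,z)$ with
$y,z$ nodes of a tree $T$. There is a finite
$\mathcal P_0\subseteq\mathcal P$ with the following property. For each
$(T,y,z)\in\mathcal P$ there are $(T_0,y_0,z_0)\in\mathcal P_0$ and a
homomorphism $f:T_0\to T^{d,g}$ with $f(y_0)=y$ and $f(z_0)=z$. If $y,z$
have depth at most $d$, then $f$ is a homomorphism to $T$.
\end{lemma}
\begin{proof}
Colour a node $u$ of $(T,y,z)$ by $\dep(u)\bmod g$ and by the three values
$\dep(u)$, $\dist(u,y)$ and $\dist(u,z)$, each truncated at $d+1$. Take
$\mathcal P_0$ from Kruskal's theorem, and let $e$ embed $(T_0,y_0,z_0)$
into $(T,y,z)$. The colours ensure $e(y_0)=y$ and $e(z_0)=z$.

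Let $Y$ be the set of ancestors of $y_0$ or $z_0$, and put $f=e$ on $Y$.
Consider an edge $(u,v)$ within $Y$, say with $v$ an ancestor of $y_0$.
Then $e(v)$ is a proper descendant of $e(u)$, at a distance congruent to
$1$ modulo $g$. If $\dep(u)<d$, the depths of $u$ and $v$ are preserved
exactly. If $\dist(v,y_0)<d$, their distances to $y_0$ are preserved
exactly. In both cases $(e(u),e(v))\in T$. Otherwise $\dep(e(u))\geq d$ and
$d\leq\dist(e(v),y)<\infty$, so $(e(u),e(v))\in T^{d,g}$. When $y,z$ have
depth at most $d$, so do $y_0,z_0$, and the first case always applies.

For each $u\in Y$ fix a longest walk in $T$ starting at $e(u)$. Its length
is at least the height of $u$. If $v\notin Y$ and $u$ is the nearest
ancestor of $v$ in $Y$, let $f(v)$ be the node reached after $\dist(u,v)$
steps of this walk. All remaining edges of $T_0$ are then sent to edges of
$T$.\qed
\end{proof}

\begin{lemma}[small witnesses]\label{lem:small}
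Let $H$ be a theory.
\begin{enumerate}
\item For all $d,g\geq1$ there is $N$ such that, whenever $T$ is a tree and
$(y,z)\in H(T)$, we have $(y,z)\in H(G)$ for a subgraph $G$ of $T^{d,g}$
with at most $N$ nodes.
\item If $H$ is local, there is $N$ such that, whenever $T$ is a tree and
$(y,z)\in H(T)$, we have $(y,z)\in H(C)$ for a subtree $C$ of $T$ with at
most $N$ nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Apply Lemma~\ref{lem:emb} to all triples with $(y,z)\in H(T)$. Let $N$
bound the sizes of the trees in $\mathcal P_0$, and let $G$ be the image of
$T_0$ under $f$. Lemma~\ref{lem:cl}.1 gives $(y,z)\in H(G)$.

(2) If all trees satisfy $H$, take $N=2$. Otherwise the closure of some
tree contains a loop or a reversed edge. Mapping this tree to $Z$ by depth
shows that $(0,0)$ or $(1,0)$ is in $H(Z)$. In both cases $0$ lies on a
closed walk of length two. By Lemma~\ref{lem:cl}.2 there is $c\geq1$ such
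that this already holds in the closure of the interval $[-c,c]$.

Let $(y,z)\in H(T)$. We claim that $(y,z)\in H(T')$ for a subtree $T'$ in
which $y,z$ have depth at most $2c+1$. They are equal or adjacent, so let
$w\in\{y,z\}$ be their meet. If $\dep(w)\leq2c$, take $T'=T$. Otherwise let
$u$ be the ancestor of $w$ at distance $c$, and let $T'$ consist of all
descendants of $u$ and its $c$ nearest proper ancestors. As $u$ is the
midpoint of a walk of length $2c$ in $T'$, there is $u'$ with
$(u,u'),(u',u)\in H(T')$. Map each descendant of $u$ to itself. Map any
other node of $T$ to $u$ if its depth has the same parity as that of $u$,
and to $u'$ if not. This is a homomorphism $T\to H(T')$ fixing $y$ and $z$,
which proves the claim.

Now apply Lemma~\ref{lem:emb}, with $d=2c+1$ and $g=1$, to the triples
$(T',y,z)$ such that $(y,z)\in H(T')$ and $y,z$ have depth at most $d$. The
image of $T_0$ is the required subtree.\qed
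\end{proof}

Different types may need different witnesses in the same labelled tree. The
next proof shortens all of these witnesses at once.

\begin{lemma}[finite basis]\label{lem:basis}
Let $I$ be an index such that no $H_i$ with $i\in I$ is layered. There is a
formula $\beta_I(p)\in\Lg^{\cap}$, using only subsets of $I$ as indices,
such that for every pseudo model $M$ and every $\phi\in\langcd$,
\[
M\models\beta_I(\phi)\quad\text{implies}\quad M\text{ is safe for }(I,\phi).
\]
\end{lemma}
\begin{proof}
Let $P$ be the set of $i\in I$ with $H_i$ periodic. By Lemma~\ref{lem:tri}
the theories of the other types in $I$ are local, and those of the types in
$P$ have a common period $(d,g)$. If $P$ is empty, take $d=g=1$. Let $N$ be
a common bound given by Lemma~\ref{lem:small}.1 for the types in $P$ and by
Lemma~\ref{lem:small}.2 for the others. Put $m=|I|N(2d+1)$.

\smallskip\noindent\emph{The axiom.}
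Let $\mathcal B$ be the set of correct patterns with index $I$ that have at
most $m^2(2d+g)$ nodes and whose labels are subsets of $I$. Up to
isomorphism it is finite. For an index $J\subseteq P$ and a formula $\psi$,
put
\[
B_J(\psi)=(\Int{J})^d\bigl(\Diamond_J^{g+1}\theta\ra\Diamond_J\theta\bigr),
\qquad\text{where }\theta=\psi\wedge\Diamond_J^d\top.
\]
This formula is valid in $\Lg$-models, since an $R_J$-walk is an $R_i$-walk
for each $i\in J$, and each of these $H_i$ has period $(d,g)$. Let
$\beta_I(p)$ be the conjunction of the formulas $A_\rho(p)$ and
$B_J(\delta^\rho_v(p))$, for all $\rho\in\mathcal B$, all nodes $v$ of
$\rho$, and all indices $J\subseteq P$. Then $\beta_I(p)\in\Lg^\cap$.

\smallskip\noindent\emph{Pruning a pattern.}
Let $(T,y,z,I)$ be any correct pattern. For $i\in I$, let $T^i$ be the
component of $T_i$ containing $y$. By Lemma~\ref{lem:cl}.2 it is a tree
containing $z$, and $(y,z)\in H_i(T^i)$. We choose a set $X_i$ of its nodes
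and a subtree $C_i$ as follows.
\begin{itemize}
\item If $i\notin P$, let $C_i$ be the subtree given by
Lemma~\ref{lem:small}.2, and let $X_i$ be its set of nodes.
\item If $i\in P$, let $G_i$ be the subgraph of $(T^i)^{d,g}$ given by
Lemma~\ref{lem:small}.1. Put into $X_i$ each node $u$ of $G_i$, the nodes
of a walk of length $d$ in $T^i$ ending at $u$ if there is one, and the
nodes of a walk of length $d$ in $T^i$ starting at $u$ if there is one. Let
$C_i$ be the least subtree containing $X_i$.
\end{itemize}
The set $X=\bigcup_{i\in I}X_i$ has at most $m$ elements. Every $C_i$
contains $y$, so $U=\bigcup_{i\in I}C_i$ is the least subtree of $T$
containing $X$. Relabel each edge of $U$ by the set of those $i$ for which
it belongs to $C_i$. The new label is a nonempty subset of the old one.

Call a node \emph{marked} if it is the meet of two nodes of $X$, possibly
equal. There are at most $m^2$ marked nodes. In the least subtree
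containing a given set, every node that is not a meet of two members of
that set has a parent and exactly one child. So an unmarked node lies on
exactly two edges of $U$, and if it belongs to $C_i$, then both of these
edges belong to $C_i$. The two edges therefore have the same label.

It follows that $U$ consists of fewer than $m^2$ \emph{segments}, that is,
walks with marked endpoints, unmarked inner nodes and a constant label. If
a segment has an inner node, its label is a subset of $P$, because for
$i\notin P$ all nodes of $C_i$ are marked.

\smallskip\noindent\emph{Shortening the segments.}
For each segment $u_0,\ldots,u_n$ with $n>2d+g$, choose $k\geq1$ such that
$2d+1\leq n-kg\leq2d+g$. Delete $u_{d+1},\ldots,u_{d+kg}$ and add the edge
$(u_d,u_{d+1+kg})$, with the label of the segment. Note that $d$ edges of
the segment precede this new edge and at least $d$ follow it. The resulting
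labelled tree $U'$ has at most $m^2(2d+g)$ nodes.

We claim that $\rho=(U',y,z,I)$ is correct, and so belongs to $\mathcal B$.
Edges between marked nodes have not changed. For $i\notin P$ this gives
$C_i\subseteq U'_i$, and hence $(y,z)\in H_i(U'_i)$. For $i\in P$ it
suffices to show that each edge $(u,v)$ of $G_i$ is in $H_i(U'_i)$. This is
clear if it is an edge of $T^i$. If it is a shortcut, the walk from $u$ to
$v$ in $C_i$ consists of whole segments, so it becomes a walk in $U'_i$ of
length $1+k'g$ for some $k'\geq0$. The chosen walks of length $d$ into $u$
and out of $v$ consist of marked nodes and survive in $U'_i$. Since $H_i$
has period $(d,g)$, we get $(u,v)\in H_i(U'_i)$.

\smallskip\noindent\emph{Safety.}
Suppose that $M\models\beta_I(\phi)$, and that some homomorphism
$h:T\to M$ has $M,h(y)\models\Int{I}\phi$ and $M,h(z)\not\models\phi$.
Labels have only become smaller, so $h$ restricts to a homomorphism
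$U\to M$. We show, from the leaves upwards, that
$M,h(u)\models\delta^\rho_u(\phi)$ for each node $u$ of $U'$.

The only conjuncts needing an argument are those for new edges. Let
$(u_d,v)$ be one, with $v=u_{d+1+kg}$ and label $J\subseteq P$, and put
$\theta=\delta^\rho_v(\phi)\wedge\Diamond_J^d\top$. By the induction
hypothesis, and because at least $d$ edges of the segment follow $v$, the
formula $\theta$ is true at $h(v)$. So $\Diamond_J\theta$ is true at
$h(u_{d+kg})$. If $0\leq j<k$ and $\Diamond_J\theta$ is true at
$h(u_{d+(j+1)g})$, then $\Diamond_J^{g+1}\theta$ is true at $h(u_{d+jg})$.
As $B_J(\delta^\rho_v(\phi))$ holds at $h(u_{jg})$, it follows that
$\Diamond_J\theta$ is true at $h(u_{d+jg})$. Descending to $j=0$ gives
$M,h(u_d)\models\Diamond_J\delta^\rho_v(\phi)$, as required.

At the root of $U'$ this contradicts $M\models A_\rho(\phi)$. By
\eqref{eq:pat}, $M$ is safe for $(I,\phi)$.\qed
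\end{proof}

When no theory of $\Lg$ is layered, let $\Fin(\Lg)$ be $\Kd$ together with
the scheme $\beta_I(\phi)$ for each index $I$ and the axioms
$\Diamond_i\top$ for $i\in\Ser$. If $\types$ is finite, there are only
finitely many schemes.

\begin{theorem}[strong completeness, finite form]\label{thm:fin}
If no theory of $\Lg$ is layered, then $\Fin(\Lg)$ is sound and strongly
complete for $\Lg$-models in the language $\langd$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basis} the system is sound and its canonical pseudo model
is safe for all pairs. Conclude as in Theorem~\ref{thm:strong}.\qed
\end{proof}

\section{Logics over \langcd}
\label{sec:uni}

With transitive closure, the canonical model is replaced by a finite pseudo
model in which only finitely many axioms are guaranteed to hold. The
construction is that of Kozen and Parikh \cite{KP}.

\begin{lemma}[existence]\label{lem:ex}
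Let $\Lambda$ extend $\Kd\oplus\Un$ by axioms. If $\alpha$ is
$\Lambda$-consistent and $\Theta$ is a finite set of theorems of $\Lambda$,
there is a pseudo model in which $\alpha$ is true somewhere and all of
$\Theta$ is true everywhere.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the set of subformulas of $\Theta\cup\{\alpha\}$. An
\emph{atom} is a consistent conjunction that chooses one of $\phi,\neg\phi$
for each $\phi\in\Sigma$. Take the atoms as states, make $p$ true at $A$
iff $\vdash A\ra p$, and put $(A,B)\in R_I$ iff $A\wedge\Diamond_IB$ is
consistent. By ($\cap$2) this is a pseudo model $M$. The disjunction of all
atoms is a theorem, so
\begin{equation}\label{eq:atoms}
\vdash A\ra\Int{I}\bigvee\{B\mid(A,B)\in R_I\}.
\end{equation}
We show by induction on $\phi\in\Sigma$ that $M,A\models\phi$ iff
$\vdash A\ra\phi$, which gives the lemma. Only the modal cases need
attention.

If $\vdash A\ra\Int{I}\psi$ and $(A,B)\in R_I$, then $B\wedge\psi$ is
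consistent, so $\vdash B\ra\psi$. Conversely, if $\vdash B\ra\psi$ for all
such $B$, then $\vdash A\ra\Int{I}\psi$ by \eqref{eq:atoms}.

If $\vdash A\ra\Uni{I}\psi$ and $(A,B)\in R_i$ with $i\in I$, then
($\uplus$1) gives in the same way $\vdash B\ra\psi\wedge\Uni{I}\psi$.
Iterating gives $M,A\models\Uni{I}\psi$. Conversely, suppose
$M,A\models\Uni{I}\psi$. Let $\xi$ be the disjunction of $A$ and all atoms
reachable from $A$ by $\bigcup_{i\in I}R_i$. By \eqref{eq:atoms} and the
induction hypothesis,
$\vdash\xi\ra\bigwedge_{i\in I}\Box_i(\xi\wedge\psi)$. Hence
$\vdash A\ra\Uni{I}\psi$ by ($\uplus$2).\qed
\end{proof}

\begin{theorem}[weak completeness]\label{thm:weak}
Let $\Lg$ be a Horn logic with no layered theory. Then $\Fin(\Lg)\oplus\Un$
is sound and complete for $\Lg^{\cap\uplus}$. If $\types$ is finite, then
$\Lg^{\cap\uplus}$ is decidable in exponential time.
\end{theorem}
\begin{proof}
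The class of $\Lg$-models is closed under changes of valuation. So all
instances of $\beta_I(p)$ in $\langcd$ are valid, and the system is sound.

Given $\alpha$, let $\Theta(\alpha)$ consist of $\beta_I(\phi)$ for each
demand $(I,\phi)$ of $\alpha$, and of $\Diamond_i\top$ for each $i\in\Ser$
occurring in $\alpha$. Consider the statements:
\begin{enumerate}
\item $\alpha$ is consistent;
\item in some pseudo model $M$, the formula $\alpha$ is true somewhere and
$\Theta(\alpha)$ is true everywhere;
\item $\alpha$ is true somewhere in an $\Lg$-model.
\end{enumerate}
Lemma~\ref{lem:ex} shows that (1) implies (2). Assume (2). By
Lemma~\ref{lem:basis}, $M$ is safe for the demands of $\alpha$, so by
Lemma~\ref{lem:truth} the standard model over $M$ satisfies $\alpha$
somewhere. Replace the relations of the types not occurring in $\alpha$ by
the total relation. By Lemma~\ref{lem:st} the result is an $\Lg$-model, and
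(3) follows. Soundness shows that (3) implies (1). This proves
completeness.

For finite $\types$ there are finitely many fixed formulas $\beta_I$, so
$\Theta(\alpha)$ is computable in polynomial time. We express (2) in
propositional dynamic logic (PDL), with an atomic program $a_J$ for each
index $J$. Translate $\Int{I}$ as $[\bigcup_{J\supseteq I}a_J]$, and
$\Uni{I}$ as $[\pi_I;\pi_I^*]$ where
$\pi_I=\bigcup_{J\cap I\neq\emptyset}a_J$. Each PDL model defines a pseudo
model by $R_I=\bigcup_{J\supseteq I}a_J$, every pseudo model arises in this
way, and the translation preserves truth. Hence (2) holds iff the
translation of $\alpha\wedge[(\bigcup_Ja_J)^*]\bigwedge\Theta(\alpha)$ is
satisfiable. Satisfiability in PDL is decidable in exponential time
\cite{Pratt,HKT}.\qed
\end{proof}

One does not need to know the formulas $\beta_I$ in order to use the
theorem.

\begin{corollary}[transfer]\label{cor:transfer}
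Suppose no theory of $\Lg$ is layered. If an extension $\Lambda$ of $\Kd$
by $\langd$-schemes is sound and complete for $\Lg^\cap$, then
$\Lambda\oplus\Un$ is sound and complete for $\Lg^{\cap\uplus}$.
\end{corollary}
\begin{proof}
Soundness follows as before. The system $\Lambda$ derives each $\beta_I(p)$
and the seriality axioms. Substituting in these derivations shows that
$\Lambda\oplus\Un$ contains $\Fin(\Lg)\oplus\Un$.\qed
\end{proof}

Together with Corollary~\ref{cor:explicit}, this gives explicit complete
systems over $\langcd$ for the fifteen logics of the cube and for each
axiom $\Box p\ra\Box^mp$ with $m\geq2$. The weak completeness theorem of
\cite{WA} is a special case.

We turn to layered theories. Their essential property is that a single edge
between two infinite walks links the walks forever.

\begin{lemma}[ladder]\label{lem:ladder}
Let $H$ be layered. For all sufficiently large $c$, the following holds in
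every graph satisfying $H$. If $u_0,u_1,\ldots$ and $v_0,v_1,\ldots$ are
infinite walks and $(u_c,v_0)$ is an edge, then $(u_{c+j},v_j)$ is an edge
for all $j\geq0$.
\end{lemma}
\begin{proof}
Take a tree $T$ and an edge $(y,z)\in H(T)$ that is not in $T$. Since $Z$
satisfies $H$, mapping $T$ to $Z$ by depth shows that $\dep(z)=\dep(y)+1$.
The parent $z'$ of $z$ differs from $y$ and has the same depth, so this
depth is $c+1$ for some $c\geq0$. It suffices to treat this $c$, since an
initial part of the first walk can be dropped.

Suppose $(u_{c+j},v_j)$ is an edge. Map a node of $T$ of depth $n$ to
$v_{j+n-c-1}$ if it is a descendant of $z'$, and to $u_{j+n}$ otherwise.
This is a homomorphism, the edge into $z'$ being sent to $(u_{c+j},v_j)$.
It sends $y$ to $u_{c+j+1}$ and $z$ to $v_{j+1}$. By Lemma~\ref{lem:cl}.1,
$(u_{c+j+1},v_{j+1})$ is an edge.\qed
\end{proof}

An instance of the \emph{recurring tiling problem} consists of a finite set
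$D$ of tiles, relations $\mathit{Hor},\mathit{Ver}\subseteq D^2$, and a
tile $t_0$. A solution is a map $\tau:\mathbb N^2\to D$ such that
\[
(\tau(n,j),\tau(n,j+1))\in\mathit{Hor},\qquad
(\tau(n,j),\tau(n+1,j))\in\mathit{Ver}
\]
for all $n,j$, and $\tau(0,j)=t_0$ for infinitely many $j$. Harel
\cite{Harel} proved that the existence of a solution is
$\Sigma^1_1$-complete.

\begin{theorem}[non-axiomatizability]\label{thm:hard}
If two distinct types of a Horn logic $\Lg$ have layered theories, then
$\Lg^{\cap\uplus}$ is $\Pi^1_1$-hard. In particular it is not recursively
enumerable.
\end{theorem}
\begin{proof}
Call the types $1$ and $2$, and fix $c\geq1$ for which
Lemma~\ref{lem:ladder} applies to both theories. Given a tiling instance,
take a variable $p_t$ for each tile $t$ and a variable $q$, which will mark
the even rows. Define
\begin{align*}
\bh\psi&=(q\ra\Box_1(q\ra\psi))\wedge(\neg q\ra\Box_1(\neg q\ra\psi)),\\
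\bv\psi&=(q\ra\Box_1(\neg q\ra\psi))\wedge(\neg q\ra\Box_2(q\ra\psi)).
\end{align*}
Thus $\bh$ is the box of the \emph{horizontal} steps, which are the
$R_1$-steps preserving the value of $q$. Similarly $\bv$ is the box of the
\emph{vertical} steps, which are the $R_1$-steps from $q$ to $\neg q$ and
the $R_2$-steps from $\neg q$ to $q$. Let $\chi$ be the conjunction of:
\begin{itemize}
\item[(a)] exactly one $p_t$ is true;
\item[(b)] $(q\ra\Diamond_{\{1,2\}}q)\wedge(\neg q\ra\Diamond_{\{1,2\}}\neg q)$;
\item[(c)] $\bh^c\neg\bv\bot$;
\item[(d)] $p_t\ra\bigl(\bh\bigvee_{(t,t')\in\mathit{Hor}}p_{t'}\;\wedge\;
\bh^c\bv\bigvee_{(t,t')\in\mathit{Ver}}p_{t'}\bigr)$, for each $t\in D$;
\item[(e)] $\Diamond_1(q\wedge p_{t_0})\ra\Box_1(q\ra p_{t_0})$.
\end{itemize}
We show that the instance has a solution iff
\[
\alpha=q\wedge\chi\wedge\Uni{\{1,2\}}\chi\wedge
\Uni{\{1\}}\neg\Uni{\{1\}}\neg(q\wedge p_{t_0})
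\]
is satisfiable in an $\Lg$-model.

Let $\tau$ be a solution. Take $\mathbb N^2$ as the set of states, and give
$(n,j)$ the \emph{level} $(c+1)n+j$. Group the rows $n$ into \emph{blocks}:
$\{0,1\},\{2,3\},\ldots$ for type $1$, and $\{0\},\{1,2\},\{3,4\},\ldots$
for type $2$. For $i=1,2$, let $R_i$ relate a state to all states of the
next level in the same block for type $i$. Let all other relations be
total. Make $q$ true in the even rows, and $p_t$ true where $\tau$ has
value $t$.

Both $R_1$ and $R_2$ are serial. A homomorphism from the graph of a clause
of $H_i$ into $R_i$ stays in one block, by connectedness, and composing it
with the level map gives a homomorphism to $Z$. Since $Z$ satisfies $H_i$,
so does $R_i$. We therefore have an $\Lg$-model.

The only horizontal successor of $(n,j)$ is $(n,j+1)$, and it is also an
$R_2$-successor. The only vertical successor of $(n,j+c)$ is $(n+1,j)$. So
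(a)--(d) hold everywhere. So does (e), because each state has at most one
$R_1$-successor satisfying $q$. The states $R_1$-reachable from $(0,0)$ lie
in rows $0$ and $1$, and each of them reaches all states of row $0$ of
greater level. Hence $\alpha$ is true at $(0,0)$.

Conversely, let $\alpha$ be true at a state $s$ of an $\Lg$-model. Then
$\chi$ holds at $s$ and at all states reachable from it by $R_1\cup R_2$.
We choose states $a(n,j)$ row by row, beginning with $a(0,0)=s$. Given
$a(n,0)$, use (b) to choose an infinite $(R_1\cap R_2)$-walk
$a(n,0),a(n,1),\ldots$ on which $q$ is constant. Its steps are horizontal,
so by (c) we can choose a vertical successor $a(n+1,0)$ of $a(n,c)$. Thus
$q$ holds exactly in the even rows.

Let $i=1$ if $n$ is even and $i=2$ if $n$ is odd. Rows $n$ and $n+1$ are
both $R_i$-walks, and $(a(n,c),a(n+1,0))\in R_i$. By
Lemma~\ref{lem:ladder}, $a(n+1,j)$ is a vertical successor of $a(n,j+c)$
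for every $j$. Let $\tau(n,j)$ be the tile at $a(n,j)$ given by (a). By
(d), $\tau$ respects $\mathit{Hor}$ and $\mathit{Ver}$.

Finally, let $j\geq c$. By the last conjunct of $\alpha$ there is an
$R_1$-walk $a(0,j),b_0,\ldots,b_k$ with $q\wedge p_{t_0}$ true at $b_k$.
Extend $b_0,\ldots,b_k$ to an infinite $R_1$-walk using (b). Applying
Lemma~\ref{lem:ladder} to $a(0,j-c),a(0,j-c+1),\ldots$ and this walk gives
$(a(0,j+k),b_k)\in R_1$. Now (e) yields $\tau(0,j+k+1)=t_0$. As $j$ was
arbitrary, $\tau$ is a solution.\qed
\end{proof}

\begin{theorem}[dichotomy]\label{thm:dich}
Let $\types$ be finite with at least two elements, and let $\Lg$ be a Horn
logic in which all types have the same theory $H$. The following are
equivalent:
\begin{enumerate}
\item $H$ is not layered;
\item $\Lg^{\cap\uplus}$ is axiomatized by adding finitely many schemes to
$\Kd\oplus\Un$;
\item $\Lg^{\cap\uplus}$ is decidable in exponential time;
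\item $\Lg^{\cap\uplus}$ is recursively enumerable.
\end{enumerate}
If they fail, $\Lg^{\cap\uplus}$ is $\Pi^1_1$-hard. For finite $H$ it is
then $\Pi^1_1$-complete, and one can decide from $H$ which case applies.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:weak}, (1) implies (2) and (3), and each of these
implies (4). If (1) fails, Theorem~\ref{thm:hard} gives $\Pi^1_1$-hardness,
so (4) fails.

Let $H$ be finite. Satisfiability in an $\Lg$-model is expressible in
$L_{\omega_1\omega}$, so by the L\"owenheim--Skolem theorem it suffices to
consider countable models. Being a countable $\Lg$-model of a given formula
is an arithmetical property of the model. Hence validity is in $\Pi^1_1$.

To decide whether $H$ is layered, consider each clause $(G,y,z)$. Up to
translation, $G$ has at most one homomorphism to $Z$, and it can be
computed. If a tree violates the clause, then so does the image of $G$ in
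that tree, which is a tree with no more nodes than $G$. So both parts of
the definition can be checked by a finite search.\qed
\end{proof}

In particular, suppose that finitely many relations, at least two, are
constrained by $\Diamond^k\Box p\ra\Box^mp$. The logic with both operations
is $\Pi^1_1$-complete if $m=k+1\geq2$. In all other cases it is finitely
axiomatizable and decidable in exponential time.

\section{Discussion}
\label{sec:dis}

For the six logics of \cite{WA}, the same axioms $\Un$ turn a complete
system for intersection into a complete system for both operations.
Corollary~\ref{cor:transfer} extends this to every Horn logic without
layered theories, whether or not the types share their theory and whether
or not the finite model property holds. The restriction cannot simply be
dropped. For two relations satisfying $\Diamond\Box p\ra\Box\Box p$,
Corollary~\ref{cor:explicit} gives a finite, strongly complete system for
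intersection. By Theorem~\ref{thm:hard}, no recursive extension of it is
sound and complete once transitive closure is added.

The exponential upper bound cannot be improved in general, since common
knowledge for two agents is already \textsc{ExpTime}-hard over K, T, S4 and
S5 \cite{HM}. The bound is for a fixed logic. The size of $\beta_I$ depends
on a constant obtained from Kruskal's theorem, and our proof gives no
algorithm for computing $\beta_I$ from the clauses. Such an algorithm for
finite theories would be useful beyond the explicit cases of
Corollary~\ref{cor:explicit}.

Two further questions remain. The first is the mixed case in which exactly
one type has a layered theory. The grid in Theorem~\ref{thm:hard}
alternates between two layered relations, while Lemma~\ref{lem:basis}
allows none, so neither argument applies. The second is what happens for
conditions with equality, such as functionality, and for conditions that
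are not Horn, such as those of S4.2 and S4.3.

\end{document}
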